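# The Cost of Ties in Monotonic Path Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking with ties says less than a full order, yet its likelihood appears to cost more. For $L$ independent scores on $T$ bins, Monotonic Path Likelihood (MPL) evaluates a strict order in $\mathcal O(LT)$ operations and tied blocks in $\mathcal O(LT^2)$. We determine when the extra factor is necessary. For block sizes $n_1,\dots,n_G$, the smallest subtraction-free recurrence has size

$$\Theta\Big(LT+T\sum_{g=2}^{G-1}\min\{2^{n_g},\,n_gT\}\Big),$$

with absolute constants and no complexity assumption. For unrestricted algorithms, the cost depends on precision. When $\omega(\log T)\le L\le T^{o(1)}$, almost linear time suffices below a threshold of order $\log^2T/\log(L/\log T)$ bits. Above it, almost quadratic time is necessary under the Strong Exponential Time Hypothesis. Finally, logistic scores with a common scale, the model in MPL's retrieval experiments, admit exact evaluation in $\mathcal O(LT)$ operations for every pattern of ties.

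## 1 Introduction

Relevance labels in learning to rank usually take only a few values. They divide a list into ordered blocks and leave the order inside each block unobserved. A model that predicts a score distribution for each item can be trained by maximizing the probability that independently drawn scores respect these blocks. This probability and its gradient are needed at every update.

MPL (Anonymous, 2026) represents all score distributions by their masses on a common grid. A strict order then needs one prefix sum per item. For a tied block, the recurrence tracks a lower and an upper bin together, which multiplies the cost by $T$. Its authors list faster recurrences as future work.

We ask whether ties have an inherent cost. The answer cannot be read from the state space of the existing recurrence: every fixed list admits a recurrence linear in $T$, so any obstruction must involve block size and grid size jointly.

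Our main contributions are:

- The **optimal size of a subtraction-free recurrence** for every sequence of block sizes (Theorem 4.1). The MPL recurrence can be improved for small blocks and for the two end blocks. It is optimal for all other blocks.
- A **precision threshold for unrestricted algorithms** (Theorem 4.2). It comes from an approximation algorithm with subpolynomial dependence on $1/\varepsilon$ and a matching conditional lower bound.
- An **exact $\mathcal O(LT)$ algorithm for common-scale logistic scores** (Theorem 3.4). It removes a factor of $T$ from the operation bound for MPL's retrieval objective without changing that objective.

## 2 Related Work

**Ordering probabilities and tied labels.** Baker (2020) evaluates strict ranking probabilities by cumulative integration. Ma et al. (2021) approximate tied-block likelihoods by one-dimensional quadrature, using a factorization specific to the Plackett–Luce model. The closest work is Anonymous (2026), from which we take the grid likelihood, the block recurrence and the posterior form of the gradient. To our knowledge, its $\mathcal O(LT^2)$ bound is the best available for general block sizes, and no superlinear lower bound was known.

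**Subtraction-free computation.** Exchanging subtrees of parse trees is a classical route to monotone circuit lower bounds (Jerrum & Snir, 1982). Komarath et al. (2020) use it to show that treewidth determines the monotone complexity of homomorphism polynomials of a fixed pattern. Their polynomials have a variable for each pair of states. Ours have one for each item and bin, and every fixed pattern has linear complexity, so a different count is needed.

**Fast kernel summation and its limits.** Our approximation combines local low-rank expansions (Greengard & Rokhlin, 1987) with geometric bucketing of monotone functions (Halman et al., 2014). Fine-grained lower bounds are known for accurate kernel sums (Backurs et al., 2017; Alman et al., 2020), and Alman & Song (2023) prove a sharp transition for attention. Those reductions can place points freely in high dimension. Here every coordinate is a cumulative mass and must be monotone along the same grid.

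## 3 Method

### 3.1 Tied blocks and the interval kernel

Let $C_1,\dots,C_G$ partition $[L]$ into nonempty blocks, with $n_g=|C_g|$. Blocks $2,\dots,G-1$ are *interior*. Item $i$ has mass $q_i(t)\ge0$ in bin $t\in[T]$, where $T\ge2$. Logarithms are to base two.

**Definition 3.1 (Tied-block likelihood).** *An assignment $u\in[T]^L$ is valid if $u_i\le u_j$ whenever $i\in C_g$ and $j\in C_{g+1}$. The likelihood is*

$$P=\sum_{u\text{ valid}}\ \prod_{i=1}^Lq_i(u_i).\tag{1}$$

MPL also permits a required gap $d$ between consecutive blocks. Subtracting $d(g-1)$ from the bins of block $g$ reduces that case to (1) on $T-d(G-1)$ bins. Since $P$ is linear in each $q_i$, we may also use unnormalized masses and divide by their totals at the end.

Write $p_i[a,b]=\sum_{t=a}^bq_i(t)$ and $K_g(a,b)=\prod_{i\in C_g}p_i[a,b]$, both zero when $a>b$. Let $E_g(b)$ be the mass of valid assignments of the first $g$ blocks to bins at most $b$. Starting from $D_0(a)=\mathbf 1\{a=1\}$,

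$$E_g(b)=\sum_{a\le b}D_{g-1}(a)K_g(a,b),\qquad D_g(b)=E_g(b)-E_g(b-1),\qquad P=E_G(T).\tag{2}$$

For $P>0$, the posterior occupancy is $\gamma_i(t)=q_i(t)\,\partial\ln P/\partial q_i(t)$. The gradient of $-\ln P$ with respect to item $i$'s softmax logits is $q_i-\gamma_i$.

### 3.2 Subtraction-free computation

A *subtraction-free recurrence* is a circuit of binary additions and multiplications whose inputs are the variables $q_i(t)$ and positive constants. Its size is its number of gates. It computes $P$ if its output equals (1) as a polynomial.

Such recurrences avoid cancellation and can be run in log space. The MPL recurrence is one of them when its interval tables are filled by addition. An alternative is to track which members of a block have already been placed.

**Proposition 3.2 (Upper bound for recurrences).** *The likelihood has a subtraction-free recurrence of size $\mathcal O(\mathcal C)$, where*

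$$\mathcal C=LT+T\sum_{g=2}^{G-1}\min\{2^{n_g},\,n_gT\}.\tag{3}$$

Appendix A.1 gives the construction. Reverse-mode differentiation provides all partial derivatives at a constant multiple of the cost (Baur & Strassen, 1983).

### 3.3 Approximation and learning signals

An algorithm that inspects the masses can locate regions where $K_g$ nearly has low rank. Let $n=\max_gn_g$ and $N_k(n)=\sum_{j\le k}\binom nj$. Choose $\beta\ge1$ so that every positive mass satisfies $q_i(t)\ge2^{-\beta}p_i[1,T]$.

**Theorem 3.3 (Relative approximation).** *For every integer $k\ge1$ and $0<\varepsilon\le1/2$, a deterministic algorithm returns $\widehat P$ with $|\widehat P-P|\le\varepsilon P$ using*

$$\mathcal O\big(\beta\,N_k(n)\,(G/\varepsilon)^{1/(2k+2)}\,LT\log T\big)\tag{4}$$

*arithmetic operations and comparisons. If $P>0$, it also returns every $\gamma_i$ with $\ell_1$ error $\mathcal O(\varepsilon)$.*

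Optimizing $k$ gives $T\cdot\mathrm{poly}(L,\beta,\log T)\cdot2^{\sqrt{2\log n\,\log(1/\varepsilon)}}$ operations for $n\ge2$. Appendix A.2 proves the theorem and bounds the lengths of the numbers involved.

### 3.4 Logistic scores

Let the bin boundaries be $-\infty=\tau_0<\dots<\tau_T=\infty$. A logistic CDF $F_i$ with scale $s$ satisfies

$$p_i[a,b]=\big(1-F_i(\tau_{a-1})\big)\,F_i(\tau_b)\,\big(1-e^{(\tau_{a-1}-\tau_b)/s}\big).\tag{5}$$

This is the proportional-odds property used in ordinal regression (McCullagh, 1980). Only the last factor couples $a$ and $b$, and it does not depend on the item's location.

**Theorem 3.4 (Linear cost for logistic ties).** *Suppose the scores within each interior block are logistic with a common scale and arbitrary locations. On any grid, $P$ and its gradient can be evaluated exactly with $\mathcal O(LT)$ arithmetic operations and exponentials. If the finite boundaries are equally spaced, the recurrence for $P$ only adds and multiplies bin masses and nonnegative constants determined by the spacing, scales and block sizes.*

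In the WEB30K and Istella experiments of Anonymous (2026), all documents of a query share one effective logistic scale, so the theorem applies. Appendix A.3 gives the recurrence.

## 4 Results

### 4.1 The exact cost of a recurrence

For general masses, Proposition 3.2 cannot be improved.

**Theorem 4.1 (Optimal recurrence size).** *For all $T\ge2$ and all block sizes, the smallest subtraction-free recurrence for $P$ has size $\Theta(\mathcal C)$. The lower bound holds, with the same absolute constant, for any subtraction-free recurrence whose output is within a finite factor of $P$ on all nonnegative inputs.*

Thus $\Theta(LT^2)$ is optimal whenever a constant fraction of the items lie in interior blocks of size at least $2\log T$. Three relevance grades suffice for this to occur, whereas two always permit linear cost.

The proof, in Appendix B.1, places part of a block in bin $a$ and the rest in bin $b$. A recurrence must either devote a gate to that subset and that value of $a$, or assemble the subset using gates specific to the pair $(a,b)$. These alternatives give the two terms in the minimum.

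### 4.2 A precision threshold

Subtraction and branching take an algorithm outside Theorem 4.1. The next result determines how much precision they can deliver cheaply. SETH denotes the Strong Exponential Time Hypothesis.

**Theorem 4.2 (Precision threshold).** *Let $n(T)$ and $B(T)$ be positive integers computable in $\mathcal O(T)$ time, with $n/\log T\to\infty$ and $n=T^{o(1)}$. Put*

$$B^\star=\frac{\log^2T}{\log(n/\log T)}.\tag{6}$$

*Consider computing $P$ to relative error $2^{-B}$ for $n+2$ items whose masses are given by integer weights of at most $\log^3T$ bits.*

1. *If $B=o(B^\star)$, then $T^{1+o(1)}$ bit operations suffice for all block sizes.*
2. *If $B=\omega(B^\star)$ and SETH holds, no algorithm runs in time $\mathcal O(T^{2-\delta})$ for any fixed $\delta>0$, even for block sizes $(1,n,1)$.*

Since $B^\star=\omega(\log T)$, every inverse-polynomial error falls under the first case. Exact evaluation falls under the second. The assumption $n/\log T\to\infty$ cannot simply be dropped: for $n=o(\log T)$, Proposition 3.2 gives exact evaluation in almost linear time. Appendix B.2 contains the proof.

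## 5 Conclusion

Ties have an inherent cost for general bin masses. Among subtraction-free recurrences, an interior block of $n$ items costs $\Theta(\min\{2^n,nT\})$ operations per bin. Unrestricted algorithms avoid the quadratic cost below the threshold (6) and, under SETH, cannot avoid it above. Common-scale logistic scores avoid it entirely.

These are asymptotic results, and we report no timings. Theorem 3.3 is unlikely to help at $T=128$; the logistic recurrence is the result most relevant at that size. For unrestricted algorithms, the boundary cases $B=\Theta(B^\star)$ and $n=\Theta(\log T)$ remain open.

## A Method Details

When a block $C_g$ is fixed, we write $n=n_g$, $K=K_g$, $D=D_{g-1}$ and $E=E_g$. Products over $i$ then range over $C_g$.

### A.1 The subtraction-free recurrence

*Proof of Proposition 3.2.* We first remove the subtraction in (2). Setting $q_i(b)=0$ for all $i\in C_g$ turns $E(b)$ into $E(b-1)$. Suppose a subtraction-free subcircuit computes $E(b)$ from these variables and from quantities independent of them. For each gate $f$, also carry its value $f^0$ with these variables set to zero, and the difference $\Delta f=f-f^0$. The rules

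$$\Delta(f_1+f_2)=\Delta f_1+\Delta f_2,\qquad \Delta(f_1f_2)=(\Delta f_1)f_2+f_1^0\Delta f_2\tag{7}$$

produce $D_g(b)$ with constant overhead. It therefore suffices to count the operations for each $E(b)$.

For the first block, $E(b)=\prod_ip_i[1,b]$. For the last, only $E(T)$ is needed. Each costs $\mathcal O(nT)$ in total. For an interior block, direct use of (2) with $p_i[a,b]=p_i[a,b-1]+q_i(b)$ costs $\mathcal O(nT^2)$.

To obtain $\mathcal O(2^nT)$, process the bins in windows of length $n$. At each $c=0,n,2n,\dots$, store

$$V_c(S)=\sum_{a\le c}D(a)\prod_{i\in S}p_i[a,c],\qquad S\subseteq C_g.$$

For $c<b\le c+n$,

$$E(b)=\sum_SV_c(S)\prod_{i\notin S}p_i[c+1,b]+\sum_{a=c+1}^bD(a)K(a,b).$$

All subset products of $n$ numbers take $\mathcal O(2^n)$ multiplications, so this costs $\mathcal O(2^n+n^2)=\mathcal O(2^n)$ per bin.

To advance the table, apply the subset transform of Yates (1937). For each $i$ in turn, add $p_i[c+1,c+n]\,V(S\setminus\{i\})$ to every $V(S)$ with $i\in S$. Then add the terms with $c<a\le c+n$. Both steps cost $\mathcal O(n2^n)$ and occur at most $T/n$ times. Using the cheaper construction for each block gives (3). ∎

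### A.2 Relative approximation

*Proof of Theorem 3.3.* Put $\theta=\varepsilon/(2G)$, and let $\sigma\le1/2$ be the largest power of two with $\sigma^{2k+2}\le\theta/3$. We first approximate $\sum_aD(a)K(a,b)$ for an arbitrary vector $D\ge0$.

**Cells.** Evaluate the terms with $a=b$ directly. Recursive bisection partitions the pairs $a<b$ into rectangles $I\times J$, where $I$ ends at some bin $c$ and $J$ starts at $c+1$. Their total side length is $\mathcal O(T\log T)$. On one rectangle, write $x_i(a)=p_i[a,c]$ and $y_i(b)=p_i[c+1,b]$.

Scan $I$ from right to left. If the current piece began at $a_0$, start a new piece at the first $a$ for which

$$\sum_i\frac{x_i(a)-x_i(a_0)}{x_i(a)}>\sigma,$$

with $0/0=0$. Over all these breaks, item $i$ contributes at most $1$ when $x_i$ first becomes positive. It contributes at most $\beta$ afterwards, because $1-x/x'\le\ln(x'/x)$. Hence there are $\mathcal O(n\beta/\sigma)$ pieces. Since $\sigma<1$, each $x_i$ is either zero or positive throughout a piece.

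Divide $J$ in the same way, from left to right. A *cell* is a product of two pieces.

**Expansion.** Let $(a_0,b_0)$ be the corner of a cell nearest the diagonal. If some $p_i[a_0,b_0]$ is zero, then $K$ vanishes on the cell. Otherwise put

$$\xi_i(a)=\frac{x_i(a)-x_i(a_0)}{p_i[a,b_0]},\qquad \zeta_i(b)=\frac{y_i(b)-y_i(b_0)}{p_i[a_0,b]}.$$

Applying $s(s+x+y)=(s+x)(s+y)-xy$ to each item gives

$$K(a,b)=\frac{K(a,b_0)K(a_0,b)}{K(a_0,b_0)}\sum_{S\subseteq C_g}(-1)^{|S|}\prod_{i\in S}\xi_i(a)\zeta_i(b).\tag{8}$$

By construction, $\sum_i\xi_i\le\sigma$ and $\sum_i\zeta_i\le\sigma$, so $\sum_i\xi_i\zeta_i\le\sigma^2$. The sum in (8) equals $\prod_i(1-\xi_i\zeta_i)\ge3/4$. Its terms with $|S|>k$ have total absolute value at most

$$\sum_{j>k}\frac{\sigma^{2j}}{j!}\le\sigma^{2k+2}.$$

Dropping them gives a kernel $\widehat K$, and the dropped terms total at most $\theta K/2$ in absolute value.

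Each retained term is a function of $a$ times a function of $b$. Multiplication by $\widehat K$ on a cell $I'\times J'$ therefore costs $\mathcal O(N_k(n)(|I'|+|J'|))$. Summing over cells, rectangles and blocks gives (4).

**Propagation.** The exact product $\sum_aD(a)K(a,b)$ is nondecreasing in $b$. Replacing its approximation by the running maximum thus preserves the relative error and makes the next difference vector nonnegative. Summation by parts gives

$$E_g(b)=\sum_{a\le b}E_{g-1}(a)\big[K_g(a,b)-K_g(a+1,b)\big],$$

with nonnegative coefficients. Relative errors of at most $\theta$ per block consequently accumulate to a factor in $[(1-\theta)^G,(1+\theta)^G]\subseteq[1-\varepsilon,1+\varepsilon]$.

**Occupancies.** Run the algorithm also from the last block downwards. For block $g$, let $\widehat D$ and $\widehat D'$ be the nonnegative vectors arriving from below and above, and set

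$$\Phi=\sum_{a\le b}\widehat D(a)\widehat D'(b)K_g(a,b).$$

As a polynomial in this block's masses, $\Phi$ has every coefficient within a factor $1\pm\varepsilon$ of the corresponding coefficient of $P$. Indeed, each coefficient is a product of two approximated cumulative sums.

Replace $K_g$ by $\widehat K$, hold the cells and both vectors fixed, and differentiate in reverse mode. As a function of $q_i$, each dropped term $f$ of (8) is proportional to a product of two nonnegative linear forms divided by a third. Hence

$$\sum_t\Big|q_i(t)\frac{\partial f}{\partial q_i(t)}\Big|\le3|f|.$$

We obtain $P\gamma_i$ with $\ell_1$ error $\mathcal O(\varepsilon P)$ and divide by $\widehat P$. ∎

**Lengths of numbers.** Suppose the weights and $D$ are integers, with $p_i[1,T]\le2^\beta$. The factors $K(a,b_0)\prod_{i\in S}\xi_i(a)$ and their counterparts in $b$ are integers, so a cell's contribution has denominator $K(a_0,b_0)$.

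Round each contribution to the nearest multiple of $1/W$, where $W=\lceil T/\theta\rceil$. Each output receives at most $T$ contributions and so changes by at most $\theta/2$. The exact output is either at least $1$, or zero with all contributions zero. The total relative error is therefore at most $\theta$.

Multiply by $W$ before the next block and undo these factors at the end. All numbers used to compute $\widehat P$ then have $\mathrm{poly}(L,\beta,\log(T/\varepsilon))$ bits.

### A.3 The logistic recurrence

*Proof of Theorem 3.4.* End blocks are handled in Appendix A.1. For an interior block, define

$$w(a)=D(a)\prod_ip_i[a,T],\qquad \psi(b)=\prod_ip_i[1,b].$$

By (5), $E(b)=\psi(b)Y(b)$, where

$$Y(b)=\sum_{a\le b}w(a)\big(1-e^{\tau_{a-1}/s}e^{-\tau_b/s}\big)^n.\tag{9}$$

Here $e^{-\infty}=0$. The binomial theorem turns (9) into $n+1$ prefix sums. This proves the $\mathcal O(nT)$ bound on any grid, and reverse-mode differentiation gives the gradient.

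For equal spacing $h$, we remove the alternating signs. Put $\rho=e^{-h/s}$ and $[j]_\rho=1+\rho+\dots+\rho^{j-1}$. The MacMahon–Carlitz identity (Carlitz, 1975) states that

$$\sum_{j\ge0}[j+1]_\rho^n\,z^j=\frac{\sum_{m=0}^{n-1}A_{n,m}z^m}{\prod_{r=0}^n(1-\rho^rz)},\tag{10}$$

where $A_{1,0}=1$, entries outside $0\le m<n$ vanish, and

$$A_{n,m}=[m+1]_\rho A_{n-1,m}+\rho^m[n-m]_\rho A_{n-1,m-1}.$$

Only entries with $m<T$ are needed, so they cost $\mathcal O(nT)$.

For $2\le a\le b\le T-1$, the kernel in (9) is $(1-\rho)^n[b-a+1]_\rho^n$. Taking increments in $b$ cancels the factor with $r=0$ in (10). Thus $y(b)=Y(b)-Y(b-1)$ equals $y_n(b)$ for $2\le b\le T-1$, where

$$y_0(b)=(1-\rho)^n\sum_{m=0}^{\min\{n-1,\,b-2\}}A_{n,m}\,w(b-m),$$

$$y_r(b)=y_{r-1}(b)+\rho^ry_r(b-1),\qquad y_r(1)=0,\qquad r=1,\dots,n.$$

The kernel in (9) equals $1$ when $a=1$ or $b=T$. The tail bins therefore have

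$$y(1)=w(1),\qquad y(T)=w(T)+\sum_{a=2}^{T-1}\big[1-(1-\rho^{T-a})^n\big]w(a).$$

Finally, $Y$ is the prefix sum of $y$, and

$$D_g(b)=\big(\psi(b)-\psi(b-1)\big)Y(b)+\psi(b-1)y(b).$$

Rule (7) computes the increment of $\psi$ without subtraction. All constants are nonnegative and the total cost is $\mathcal O(nT)$. For a gap $d>0$, use $D(a-d)$ in the definition of $w$ on the original grid. ∎

## B Supplementary Proofs

### B.1 Optimal recurrence size

*Proof of Theorem 4.1.* The upper bound is Proposition 3.2. For the lower bound, let a recurrence of size $s$ approximate $P$ within a finite factor on all nonnegative inputs.

Scaling one $q_i$ towards zero and infinity shows that every output monomial has degree one in each item. Evaluating at point masses shows that these monomials are exactly the valid assignments. All $LT$ variables occur, so

$$s\ge LT-1.\tag{11}$$

**Junctions.** A *parse tree* is obtained by unfolding the circuit from its output, keeping one child of each sum and both children of each product. Every parse tree yields a valid assignment, and every valid assignment has a parse tree. The set of items below a gate is the same in all its occurrences, since exchanging subtrees must leave each item present exactly once.

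Call a product gate a *junction* if both children have items below them. Its three *branches* are these two item sets and the possibly empty set of remaining items. It *splits* a set if that set meets at least two branches.

Delete constant subtrees from a parse tree and suppress nodes with one child. The leaves are now the items and the inner nodes are junctions. The nonempty branches of a junction are the leaf sets of the components left by its removal. We will use the following fact.

> **(M)** If distinct items $i,j$ lie in a branch $V$ of a junction $v$ in the tree, then another junction in the tree has three branches containing, respectively, $i$, $j$, and all of $[L]\setminus V$.

It is the node of the path from $i$ to $j$ closest to $v$. Its branches containing $i$ and $j$ are proper subsets of $V$.

**Cutpoints.** Fix a junction $v$. A *link at boundary $h$* is an ordered pair of distinct branches $(V,V')$ such that $V$ meets $C_h$ and $V'$ meets $C_{h+1}$. There are at most six links at each boundary. The link's *cutpoint* $c$ is the largest $u_i$ over $i\in V\cap C_h$ and over all parse trees containing $v$.

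The values on any branch can be exchanged between two trees containing $v$, and the result remains valid. Every such tree therefore satisfies

$$u_i\le c\le u_j\qquad(i\in V\cap C_h,\ j\in V'\cap C_{h+1}).\tag{12}$$

**Tests.** A *test* $(g,a,b,S)$ consists of an interior block $g$, bins $a\le T/2<b$, and a nonempty proper subset $S\subset C_g$. Color $S$ and all earlier blocks red, and place them in bin $a$. Color the remaining items blue, and place them in bin $b$. This assignment is valid. Fix one parse tree for each test.

Each color class is connected in the graph that joins items of consecutive blocks. For a junction in the test's tree, (12) gives two conclusions.

1. If it splits the red set, then $a$ is one of its cutpoints. If it splits the blue set, then $b$ is one of its cutpoints.
2. All its cutpoints at boundaries $h\le g-2$ equal $a$, and all those at boundaries $h\ge g+1$ equal $b$.

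Only two boundaries are not covered by conclusion 2. A junction occurring in any test thus has at most $2+12=14$ distinct cutpoint values.

Call a junction *mixed* for a test if it occurs in that test's tree and splits both colors.

**Tests without a mixed junction.** There are at least two red items, so some junction splits the red set. The blue set then lies in one of its branches, $V$. Choose such a junction with $|V|$ minimal.

Suppose $V$ contains a red item. Apply (M) to that item and a blue item. The resulting junction splits the red set, because $[L]\setminus V$ contains a red item. It is not mixed, so the blue set lies in a branch smaller than $V$, a contradiction. Hence $V$ is exactly the blue set.

The blue set determines $(g,S)$, and $a$ is a cutpoint of the junction. One junction therefore accounts for at most $3\cdot14$ triples $(g,a,S)$. Let $\mathcal U(g,a)$ contain the sets $S$ for which some test $(g,a,b,S)$ has no mixed junction. Then

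$$\sum_{g,a}|\mathcal U(g,a)|\le42s.\tag{13}$$

**Tests with a mixed junction.** Fix $i\in S$, and choose a mixed junction whose branch $V$ containing $i$ is smallest. The set $[L]\setminus V$ contains both colors. If $V$ contained a blue item $j$, (M) would give a mixed junction with a smaller branch containing $i$. So $V$ is entirely red. In particular, the junction splits $C_g$.

Let $\Gamma(g,a,b)$ contain the junctions that split $C_g$ and are mixed for some test $(g,a,b,S)$. We have shown that, whenever its test has a mixed junction, $S$ is a union of sets $V\cap C_g$ with $V$ a branch of a member of $\Gamma(g,a,b)$. There are at most $2^{3|\Gamma(g,a,b)|}$ such unions. For every $(g,a,b)$, it follows that

$$2^{n_g}-2\le|\mathcal U(g,a)|+8^{|\Gamma(g,a,b)|}.\tag{14}$$

**Limited reuse.** A member of $\Gamma(g,a,b)$ has both $a$ and $b$ among its at most 14 cutpoint values. Since $a\le T/2<b$, this leaves at most 49 pairs $(a,b)$.

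Fix one pair, and suppose the junction serves four blocks $g_1<g_2<g_3<g_4$. It splits $C_{g_2}$, so it has a link at boundary $g_2$. By conclusion 2, the test for $g_1$ forces that link's cutpoint to be $b$, while the test for $g_4$ forces it to be $a$. This is impossible. Each pair therefore allows at most three blocks, and

$$\sum_{g,a,b}|\Gamma(g,a,b)|\le147s.\tag{15}$$

**Counting.** Fix $(g,a)$ with $n_g\ge3$. By (14), either $|\mathcal U(g,a)|\ge2^{n_g-2}$, or $|\Gamma(g,a,b)|\ge(n_g-1)/3$ for each of the at least $T/2$ choices of $b$. In both cases,

$$|\mathcal U(g,a)|+\sum_b|\Gamma(g,a,b)|\ge\tfrac19\min\{2^{n_g},n_gT\}.$$

Summing and applying (13) and (15) yields

$$189s\ge\frac{\lfloor T/2\rfloor}{9}\sum_{\substack{1<g<G\\ n_g\ge3}}\min\{2^{n_g},n_gT\}.$$

Blocks with $n_g\le2$ contribute at most $2LT$ to (3). Together with (11), this proves $s=\Omega(\mathcal C)$. ∎

### B.2 The precision threshold

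Write $r=n/\log T$. Then $r\to\infty$ and $\log r=o(\log T)$.

*Proof of Theorem 4.2, part 1.* Write $B=\eta^2B^\star$ with $\eta\to0$. Apply Theorem 3.3 with $k=\lceil\eta\log T/\log r\rceil$. Then $B/k\le\eta\log T$, so $2^{B/(2k+2)}=T^{o(1)}$.

For large $T$, we have $N_k(n+2)\le(3n/k)^k$. Hence

$$\log N_k(n+2)\le\log(3n)+\frac{\eta\log T}{\log r}\log\frac{3r\log r}{\eta}=o(\log T).$$

The bound (4) is therefore $T^{1+o(1)}$. By Appendix A.2, all numbers have $T^{o(1)}$ bits. ∎

For part 2, we use the following consequence of SETH (Williams, 2005, with the sparsification lemma of Impagliazzo et al., 2001).

> For every $\delta>0$ there is a constant $c$ such that no $\mathcal O(N^{2-\delta})$-time algorithm decides, given two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$, whether a vector of the first list is orthogonal to a vector of the second.

*Proof of Theorem 4.2, part 2.* Suppose an $\mathcal O(T^{2-\delta})$-time algorithm exists, with $\delta\le1$. Fix any $c$, take two such lists with $N$ large, and put $T=2N+1$. Implied constants may depend on $c$.

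**Grouping coordinates.** Let $m=\lfloor\frac12\log r\rfloor$. After padding with zeros, divide the coordinates into $k=\mathcal O(\log T/\log r)$ groups of size $m$. Introduce an index $i$ for each pair consisting of a group and a string in $\{0,1\}^m$. This uses $k2^m=\mathcal O(\sqrt r\log T)\le n$ indices.

Set $X_{ai}=1$ if vector $a$ of the first list equals that string on that group. Set $Y_{bi}=1$ if vector $b$ of the second list is orthogonal to that string on that group. All other entries, including those of unused indices in $[n]$, are zero.

At most $k$ of the products $X_{ai}Y_{bi}$ equal $1$, with equality exactly for orthogonal pairs. So the elementary symmetric polynomial $e_k\big((X_{ai}Y_{bi})_i\big)$ is the indicator of orthogonality.

**Enforcing monotonicity.** Let $M=N^2+1$ and $H=M(N+1)$, and put

$$A_{ai}=Ma+X_{ai},\qquad A'_{bi}=Mb+Y_{bi}.$$

These integers lie in $[1,H]$ and increase strictly in $a$ and $b$. Define

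$$F(\lambda)=\sum_{a,b=1}^N\prod_{i=1}^n(1-\lambda A_{ai}A'_{bi})=\sum_{j\ge0}(-\lambda)^jW_j.\tag{16}$$

Modulo $M$, the integer $W_k$ equals the number of orthogonal pairs, which is less than $M$. It suffices to recover $W_k$. With $\Lambda=N^2nH^2=T^{\mathcal O(1)}$, we have $0\le W_j\le\Lambda^j$ for $j\ge1$.

**Realizing $F$ as a likelihood.** For $0<\lambda\le(2nH)^{-2}$, put

$$\xi_{ai}=\frac{A_{ai}}{2nH},\qquad \zeta_{bi}=2nH\lambda A'_{bi}.$$

Both lie in $(0,1/(2n)]$. Index the bins by $-N,\dots,N$. Give middle item $i$ weight $1$ in bin $0$, and define its other weights by

$$p_i[-a,-1]=\frac{\xi_{ai}}{1-\xi_{ai}},\qquad p_i[1,b]=\frac{\zeta_{bi}}{1-\zeta_{bi}}.$$

These weights are positive by monotonicity, and

$$p_i[-a,b]=\frac{1-\xi_{ai}\zeta_{bi}}{(1-\xi_{ai})(1-\zeta_{bi})}.$$

Give the first item weight $\prod_i(1-\xi_{ai})$ in bin $-a$, and the last item weight $\prod_i(1-\zeta_{bi})$ in bin $b$, for $a,b\in[N]$. Their other weights are zero. The denominators cancel, so the unnormalized likelihood for blocks $(1,n,1)$ is exactly $F(\lambda)$.

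**Recovering the coefficient.** Put $h=\Lambda^{-4}$ and

$$B_0=\big\lceil\log\big(N^2\,2^{2k+5}h^{-k}\big)\big\rceil=\mathcal O(k\log T)=\mathcal O(B^\star).$$

For large $N$, we have $B_0\le B$ and $2k\le\Lambda/8$. Build the instance above for each $\lambda=xh$ with $x=1,\dots,2k$. These values are in the permitted range, and all positive weights lie in $[T^{-\mathcal O(1)},1]$.

Scaling the weights and rounding down to integers of $B_0+\mathcal O(\log T)\le\log^3T$ bits changes the rescaled likelihood by a relative amount at most $2^{-B_0}$. Since $F(xh)\le N^2$, the assumed algorithm gives $F(xh)$ with absolute error at most

$$2N^22^{-B_0}\le2^{-2k-4}h^k.$$

The value $F(0)=N^2$ is known.

Let $f(x)=\sum_{j\le2k}(-xh)^jW_j$. For $0\le x\le2k$, we have $xh\Lambda\le\Lambda^{-2}/8$, and hence

$$|F(xh)-f(x)|\le2\big(\Lambda^{-2}/8\big)^{2k+1}\le2^{-2k-4}h^k.$$

We therefore know $f(0),\dots,f(2k)$ within $2^{-2k-3}h^k$.

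The coefficients of the Lagrange basis polynomial for node $x$ have total absolute value

$$\frac{\prod_{y\in\{0,\dots,2k\}\setminus\{x\}}(1+y)}{x!\,(2k-x)!}=\binom{2k+1}{x+1}.$$

Interpolation thus multiplies the error in any coefficient by at most $2^{2k+1}$. It gives $(-h)^kW_k$ within $h^k/4$, and rounding recovers $W_k$.

The reduction makes $\mathcal O(\log N)$ calls and uses $N^{1+o(1)}$ further time. It decides orthogonality in $\mathcal O(N^{2-\delta/2})$ time for every $c$, contradicting SETH. ∎
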